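\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[left=1.2in,right=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\eL}{e_{\mathrm L}}
\newcommand{\ea}{e_{\mathrm{est},1}}
\newcommand{\eb}{e_{\mathrm{est},2}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Tr}{Tr}

\title[A Short Proof of Propagation of Chaos for Ensemble Filters]
{A Short Proof of Quantitative Propagation of Chaos for Transport Ensemble Filters}
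\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G35, 65C35; secondary 93E11}
\keywords{ensemble filters, mean-field limit, propagation of chaos, Wasserstein distance}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the propagation-of-chaos theorem of
Jorgensen, Baptista, Hoffmann, and Marzouk for transport ensemble filters, a class
that contains the ensemble Kalman filter and the ensemble stochastic map filter.
We write each particle as a Lipschitz function of its own noise and observe that
the hidden signal is the value of the same function at the true noise. This
controls the random observations without any analysis of the exact filter. What
remains is a deterministic recursion and the scalar Bernstein inequality. The
hypotheses are unchanged and the conclusion is slightly stronger: after $J$ steps
with $N\ge\log k$ particles, the ensemble lies within Wasserstein distance
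$C(\log k)^{(J+1)/2}/\sqrt N$ of an i.i.d.\ mean-field ensemble with probability
at least $1-1/k$. An example shows that this power of $\log k$ is optimal.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Problem Statement}
Let $\Psi:\R^n\to\R^n$ and $h:\R^n\to\R^m$. A hidden signal $X^j$ and its
observations $Y^j$ evolve according to
\begin{equation}\label{eq:model}
X^j=\Psi(X^{j-1})+\xi^{j-1},\qquad Y^j=h(X^j)+\eta^j,\qquad j\ge1,
\end{equation}
where the variables $X^0\sim\mu^0$, $\xi^{j-1}\sim\nu_\xi^{j-1}$, and
$\eta^j\sim\nu_\eta^j$ are all independent. In terms of the forecast map
\[
\Phi(x,\xi,\eta):=\bigl(\Psi(x)+\xi,\ h(\Psi(x)+\xi)+\eta\bigr),
\]
the model reads $(X^j,Y^j)=\Phi(X^{j-1},\xi^{j-1},\eta^j)$. Filtering asks for
the law of $X^j$ given $Y^{1:j}=(Y^1,\dots,Y^j)$.

A \emph{transport ensemble filter}~\cite{JBHM} approximates this law with $N$
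particles. It is specified by a law $\kappa$ on $\R^a$ and by maps
\[
T^\mu_{y^\star}:\R^n\times\R^m\times\R^a\to\R^n,
\qquad y^\star\in\R^m,\quad \mu\in\Pp_2(\R^n\times\R^m),
\]
which are jointly Borel in all their arguments, including $y^\star$ and $\mu$.
The particles start from $x_\ell^{a,0}\sim\mu^0$, $1\le\ell\le N$, and alternate
between a forecast step and an analysis step:
\begin{equation}\label{eq:particles}
\begin{aligned}
(x_\ell^{f,j},y_\ell^{f,j})&=\Phi(x_\ell^{a,j-1},\xi_\ell^{j-1},\eta_\ell^j),
&\qquad
\hat\mu^{f,j}_N&=\frac1N\sum_{\ell=1}^N\delta_{(x_\ell^{f,j},y_\ell^{f,j})},\\
x_\ell^{a,j}&=T_{Y^j}^{\hat\mu_N^{f,j}}(x_\ell^{f,j},y_\ell^{f,j},\omega_\ell^j),
&
\hat\mu^{a,j}_N&=\frac1N\sum_{\ell=1}^N\delta_{x_\ell^{a,j}}.
\end{aligned}
\end{equation}
Here $\xi_\ell^{j-1}\sim\nu_\xi^{j-1}$, $\eta_\ell^j\sim\nu_\eta^j$, and
$\omega_\ell^j\sim\kappa$. These draws and the initial particles are independent
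of each other and of the variables in Equation~\eqref{eq:model}. The ensemble
Kalman filter (EnKF)~\cite{Evensen} and the ensemble stochastic map filter
(EnSMF)~\cite{SBM} have this form.

The particles interact through $\hat\mu_N^{f,j}$. The problem is to bound the
distance from $\hat\mu_N^{a,j}$ to an ensemble without interaction, with high
probability over both the particles and the observations.

\subsection{Related Work}
The theorem proved here is due to Jorgensen, Baptista, Hoffmann, and
Marzouk~\cite[Theorem~3.1]{JBHM}, and theirs is the only earlier proof we know.
Large-ensemble limits of the EnKF go back to Le~Gland, Monbet, and
Tran~\cite{LMT} and to Mandel, Cobb, and Beezley~\cite{MCB}. Calvello,
Monmarch\'e, Stuart, and Vaes~\cite{CMSV} give a concise version of the coupling
argument of~\cite{LMT}. These three works treat affine updates, linear
observation maps, and a fixed observation path, and their quantitative bounds are
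moment bounds. For general nonlinear Markov chains, Vuckovic~\cite{Vuckovic}
obtains propagation of chaos through the convergence of empirical measures, a
route that leads to dimension-dependent rates.

Several of our ingredients are borrowed. The synchronous coupling is
classical~\cite{McKean,Sznitman}. Viewing a particle system as the mean-field
system driven by the empirical law of its noise is an idea of
Tanaka~\cite{Tanaka}, developed by Coghi, Deuschel, Friz, and
Maurelli~\cite{CDFM}. Our splitting of the one-step error, and the use of a
covariance perturbation bound within it, follow~\cite[Subsection~3.5]{JBHM}.
Finally, it is a basic design principle for state observers that the true
trajectory solves the observer's equations~\cite{Luenberger}. Our contribution is
to combine this principle with Tanaka's representation, which removes most of the
work in the proof.

\subsection{Main Results}
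Theorem~\ref{thm:main} contains~\cite[Theorem~3.1]{JBHM}, with the same
hypotheses and for all ensemble sizes and confidence levels. It compares
$\hat\mu_N^{a,j}$ with the empirical measure $\tilde\mu_N^{a,j}$ of $N$ mean-field
particles. For $N\ge\log k$ it gives
\begin{equation}\label{eq:informal}
\max_{1\le j\le J}W_2\bigl(\hat\mu_N^{a,j},\tilde\mu_N^{a,j}\bigr)
\le C\,\frac{(\log k)^{(J+1)/2}}{\sqrt N}
\end{equation}
with probability at least $1-1/k$. The corresponding bound in~\cite{JBHM} is
larger by a factor $\sqrt{\log k}$ and assumes $N\ge(\log k)^2$.
Proposition~\ref{prop:sharp} shows that the exponent in
Equation~\eqref{eq:informal} cannot be lowered.

Our main purpose, however, is the proof. Before its final recursion, the argument
of~\cite{JBHM} runs four separate inductions. They bound the tails of the signal,
the tails of the mean-field law, the moments of the interacting ensemble, and the
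distance between the signal and a mean-field particle. The innovation, that is,
the difference between a simulated observation and the real one, is then split
along conditional expectations. We replace all of this by one deterministic
Lipschitz estimate and one identity.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Task & In~\cite{JBHM} & Here\\
\midrule
Mean-field and ensemble moments & Propositions 3.17, 3.21 & Lemma~\ref{lem:lip}\\
Tails of the signal; innovations & Lemma 3.10; Propositions 3.9, 3.11, 3.18
 & Lemma~\ref{lem:signal}\\
Tails of conditional laws & Propositions 3.13, 3.14 & not needed\\
Concentration of i.i.d.\ samples & Lemma 3.19 & Lemma~\ref{lem:bernstein}\\
\bottomrule
\end{tabular}
\end{center}

The proof occupies Subsections~\ref{sub:lip}--\ref{sub:proof} and uses the
definitions of Section~\ref{sec:strategy}. It relies on no result
of~\cite{JBHM}, and the one concentration inequality it needs is proved here.
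Section~\ref{sec:applications} and the appendix contain complements that play no
role in it.

\subsection{Notation and Basic Definitions}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and
$\Lip f$ for the Lipschitz constant of $f$. The set $\Pp_2$ of Borel probability
measures with finite second moment carries the Wasserstein distance
$W_2(\mu,\nu)=\inf(\E|U-U'|^2)^{1/2}$, the infimum being over all couplings
$U\sim\mu$, $U'\sim\nu$. For a random vector $U$, or for its law,
\[
\|U\|_{2,\psi_2}:=\inf\{t>0:\E\exp(|U|^2/t^2)\le2\}.
\]
We write $\pi f=\int f\,d\pi$ for integrals, $f_\sharp\pi$ for pushforwards, and
$V(\mu):=\Tr\Cov(\mu)$ for the total variance. The relation $A\lesssim B$ means
$A\le CB$, where $C$ depends only on the list $\mathcal Q$ in
Theorem~\ref{thm:main}. This list includes the horizon $J$, so such inequalities
may be iterated $J$ times.

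We need two elementary inequalities. Since the mean minimizes mean squared
distance,
\begin{equation}\label{eq:var}
V(f_\sharp\pi)\le\pi|f-f(0)|^2\le(\Lip f)^2\int|z|^2\,d\pi(z).
\end{equation}
Next, for vector-valued $f,f'\in L^2(\pi)$,
\begin{equation}\label{eq:cov}
\|\Cov(f_\sharp\pi)-\Cov(f'_\sharp\pi)\|
\le\Bigl(V(f_\sharp\pi)^{1/2}+V(f'_\sharp\pi)^{1/2}\Bigr)\|f-f'\|_{L^2(\pi)}.
\end{equation}
To see this, put $u=f-\pi f$ and $v=f'-\pi f'$, integrate the identity
$uu^\top-vv^\top=u(u-v)^\top+(u-v)v^\top$, and use Cauchy--Schwarz together with
$\|u-v\|_{L^2(\pi)}\le\|f-f'\|_{L^2(\pi)}$.

\section{Mean-Field Approximation and Proof Strategy}\label{sec:strategy}

\subsection{The Mean-Field Dynamics}
Hold the observations fixed. The mean-field laws start from
$\tilde\mu^{a,0}=\mu^0$ and obey
\begin{equation}\label{eq:mf}
\tilde\mu^{f,j}=\Phi_\sharp\bigl(\tilde\mu^{a,j-1}\otimes\nu_\xi^{j-1}\otimes\nu_\eta^j\bigr),
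\qquad
\tilde\mu^{a,j}=\bigl(T_{Y^j}^{\tilde\mu^{f,j}}\bigr)_\sharp\bigl(\tilde\mu^{f,j}\otimes\kappa\bigr).
\end{equation}
The synchronously coupled mean-field particles reuse the draws of
Equation~\eqref{eq:particles}:
\begin{equation}\label{eq:coupling}
v_\ell^{a,0}=x_\ell^{a,0},\qquad
v_\ell^{a,j}=T_{Y^j}^{\tilde\mu^{f,j}}
\bigl(\Phi(v_\ell^{a,j-1},\xi_\ell^{j-1},\eta_\ell^j),\omega_\ell^j\bigr),\qquad
\tilde\mu_N^{a,j}=\frac1N\sum_{\ell=1}^N\delta_{v_\ell^{a,j}}.
\end{equation}
Given the observations, $v_1^{a,j},\dots,v_N^{a,j}$ are i.i.d.\ with law
$\tilde\mu^{a,j}$. This is the coupling used in~\cite{JBHM}.

\subsection{Idea of the Proof}
Fix a horizon $J$. Gather all the randomness of particle $\ell$ into one vector,
its \emph{input}, and do the same for the signal:
\[
\zeta_\ell:=\bigl(x_\ell^{a,0},(\xi_\ell^{j-1},\eta_\ell^j,\omega_\ell^j)_{j=1}^J\bigr),
\qquad
\zeta^\star:=\bigl(X^0,(\xi^{j-1},\eta^j,0)_{j=1}^J\bigr).
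\]
These are points of $\Zs:=\R^{n+J(n+m+a)}$, whose elements we write as
$z=(z^0,(z_\xi^j,z_\eta^j,z_\omega^j)_{j=1}^J)$. The $\zeta_\ell$ are i.i.d.\ and
independent of $\zeta^\star$, and the observations are functions of $\zeta^\star$.
Let $P$ be the law of $\zeta_1$, and let
$P_N:=\frac1N\sum_\ell\delta_{\zeta_\ell}$.

The filter can be run with any input law $\pi\in\Pp_2(\Zs)$. Its forecast and
analysis are then the functions on $\Zs$ defined by $A_0^\pi(z):=z^0$ and
\begin{equation}\label{eq:flow}
F_j^\pi(z):=\Phi\bigl(A_{j-1}^\pi(z),z_\xi^j,z_\eta^j\bigr),\qquad
\mu_j^\pi:=(F_j^\pi)_\sharp\pi,\qquad
A_j^\pi(z):=T_{Y^j}^{\mu_j^\pi}\bigl(F_j^\pi(z),z_\omega^j\bigr).
\end{equation}
We call them the \emph{solution maps}, and write $\hat F_j,\hat A_j$ when
$\pi=P_N$ and $\tilde F_j,\tilde A_j$ when $\pi=P$. For $\pi=P_N$ and
$z=\zeta_\ell$, Equation~\eqref{eq:flow} is exactly
Equation~\eqref{eq:particles}. Under $P$, the blocks
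$z_\xi^j,z_\eta^j,z_\omega^j$ are independent of each other and of the earlier
blocks, which determine $\tilde A_{j-1}$. Hence $\pi=P$ gives
Equations~\eqref{eq:mf} and~\eqref{eq:coupling}. In summary,
\begin{equation}\label{eq:identify}
\hat\mu_N^{f,j}=\mu_j^{P_N},\qquad x_\ell^{a,j}=\hat A_j(\zeta_\ell),\qquad
\tilde\mu^{f,j}=\mu_j^P,\qquad v_\ell^{a,j}=\tilde A_j(\zeta_\ell).
\end{equation}

This representation helps in two ways. First, a single Lipschitz bound on
$F_j^\pi$ controls the variances of both systems. Second, a particle with input
$\zeta^\star$ simulates precisely the real observations, so the analysis step
never moves it and it follows the signal. Every innovation is therefore a
difference of two values of one Lipschitz function, at $\zeta_\ell$ and at
$\zeta^\star$.

\section{Proving Convergence to the Mean-Field}

\subsection{Mean-Field Limit Statements}
The two assumptions in the theorem are those of~\cite{JBHM}. They are stated in
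Subsection~\ref{sub:lip}.

\begin{theorem}\label{thm:main}
Let $J\ge1$, and let Assumptions~\ref{ass:model} and~\ref{ass:filter} hold. Put
\[
p_j:=(1+2\eL)^{J-1}\Bigl(\ea+(j-1)\max\bigl(\eL,\ea+\tfrac12\bigr)\Bigr),
\qquad
\delta:=\sqrt{\frac{\log k}{N}}+\frac{\log k}{N}.
\]
There is a constant $C$, depending only on
\[
\mathcal Q:=(J,b,\sigma_X,\sigma_{\max},\lambda_{\max},\sigma_\kappa,
L_\Psi,L_h,L_g,C_{\mathrm L},\eL,C_{\mathrm{est}},\ea,\eb),
\]
such that for all $N\ge1$ and all real $k\ge2$ the following holds with
probability at least $1-1/k$ over the particles and the observations. For every
$1\le j\le J$,
\begin{equation}\label{eq:main}
W_2\bigl(\hat\mu_N^{a,j},\tilde\mu_N^{a,j}\bigr)
\le\Bigl(\frac1N\sum_{\ell=1}^N|x_\ell^{a,j}-v_\ell^{a,j}|^2\Bigr)^{1/2}
\le C(1+\delta)^{p_j}(\log k)^{j/2}\,\delta,
\end{equation}
and consequently
\begin{equation}\label{eq:original}
W_2\bigl(\hat\mu_N^{a,j},\tilde\mu_N^{a,j}\bigr)
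\le C\Bigl(1+\Bigl(\frac{\log k}{\sqrt N}\Bigr)^{p_j}\Bigr)
\frac{(\log k)^{1+j/2}}{\sqrt N}.
\end{equation}
If $N\ge\log k$, and in particular if $N\ge(\log k)^2$, then
Equation~\eqref{eq:informal} holds on the same event.
\end{theorem}

\begin{remark}
Equation~\eqref{eq:original} is the bound of~\cite[Theorem~3.1]{JBHM}, with the
same exponents $p_j$. There the constant may also depend on $n$, $m$, $a$, $L_y$,
and $e_y$.
\end{remark}

The bound in expectation~\cite[Corollary~3.3]{JBHM} follows at once.

\begin{corollary}
Under the same assumptions,
$\E\max_{1\le j\le J}W_2(\hat\mu_N^{a,j},\tilde\mu_N^{a,j})\lesssim N^{-1/2}$.
\end{corollary}

\begin{proof}
Take $k=e^s$ with $s\ge1$ in Equation~\eqref{eq:original}. Outside an event of
probability at most $e^{-s}$, the maximum is $\lesssim s^{p_J+1+J/2}N^{-1/2}$.
Integrate this tail bound.
\end{proof}

\subsection{Controlling the Solution Maps}\label{sub:lip}
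The following hypotheses are Assumptions~3.8 and~3.16 of~\cite{JBHM}. The
independence required there is part of our model~\eqref{eq:model}. All constants
are finite and nonnegative.

\begin{assumption}[Model]\label{ass:model}
We have $\Lip\Psi\le L_\Psi$, $\Lip h\le L_h$, and, for all $j\ge1$,
\[
\|\mu^0\|_{2,\psi_2}\le\sigma_X,\qquad
\|\nu_\xi^{j-1}\|_{2,\psi_2}\le\sigma_{\max},\qquad
\|\nu_\eta^j\|_{2,\psi_2}\le\lambda_{\max}.
\]
\end{assumption}

\begin{assumption}[Filter]\label{ass:filter}
We have $\|\kappa\|_{2,\psi_2}\le\sigma_\kappa$. There is an $L_g$-Lipschitz map
$g:\R^n\times\R^m\to\R^b$ such that, for all
$\mu,\nu\in\Pp_2(\R^n\times\R^m)$ and all $x,y,y^\star,\omega$,
\begin{align}
\Lip T_{y^\star}^\mu&\le C_{\mathrm L}\bigl(1+V(\mu)^{\eL}\bigr),
\tag{T1}\label{T1}\\
|T_{y^\star}^\nu(x,y,\omega)-T_{y^\star}^\mu(x,y,\omega)|
&\le C_{\mathrm{est}}\bigl(1+V(\nu)^{\ea}+V(\mu)^{\eb}\bigr)
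\bigl(|y-y^\star|+|\omega|\bigr)\notag\\
&\qquad\times\|\Cov(g_\sharp\nu)-\Cov(g_\sharp\mu)\|,
\tag{T2}\label{T2}\\
|T_{y^\star}^\mu(x,y,\omega)-x|
&\le L_y\bigl(1+V(\mu)^{e_y}\bigr)\bigl(|y-y^\star|+|\omega|\bigr).
\tag{T3}\label{T3}
\end{align}
\end{assumption}

Clearly $\Lip\Phi\lesssim1$. We merge the tail conditions into one by setting
\[
w(z):=1+|z|^2,\qquad
K:=2+\sigma_X^2+J(\sigma_{\max}^2+\lambda_{\max}^2+\sigma_\kappa^2).
\]
Let $U_i$ be the blocks of $\zeta_1$ or of $\zeta^\star$, and let $\sigma_i$ be
the assumed bounds on $\|U_i\|_{2,\psi_2}$. Blocks with $\sigma_i=0$ vanish
almost surely and may be omitted. Then $w/K$ is the convex combination of $1/2$
and the $|U_i|^2/\sigma_i^2$ with weights $2/K$ and $\sigma_i^2/K$. Convexity of
the exponential gives
\begin{equation}\label{eq:tail}
\E e^{w(\zeta_1)/K}\le2,\qquad \E e^{w(\zeta^\star)/K}\le2,
\qquad\text{and hence}\qquad Pw\le K.
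\end{equation}

\begin{lemma}\label{lem:lip}
Let $r:=(1+2\eL)^{J-1}$. For every observation path and every
$\pi\in\Pp_2(\Zs)$, the solution maps are well defined and Lipschitz, and
\[
V(\mu_j^\pi)\le(1+\Lip F_j^\pi)^2\,\pi w\lesssim(\pi w)^r,\qquad 1\le j\le J.
\]
In particular, $\Lip\tilde F_j\lesssim1$ and $V(\tilde\mu^{f,j})\lesssim1$.
\end{lemma}

\begin{proof}
Call the middle expression $t_j$, so that $t_j\ge1$ and $t_1\lesssim\pi w$. If
$F_j^\pi$ is Lipschitz, then $\mu_j^\pi\in\Pp_2$, and $V(\mu_j^\pi)\le t_j$ by
Equation~\eqref{eq:var}. Thus $A_j^\pi$ is defined, and~\eqref{T1} gives
\[
1+\Lip A_j^\pi\lesssim t_j^{\eL}\,(1+\Lip F_j^\pi).
\]
Since $\Lip F_{j+1}^\pi\lesssim1+\Lip A_j^\pi$, we get
$t_{j+1}\lesssim t_j^{1+2\eL}$. Iterating proves the bound. The last assertion is
the case $\pi=P$, where $Pw\le K$.
\end{proof}

\subsection{Bounding the Innovation}
The next identity is the only place where we use how the observations are
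generated.

\begin{lemma}[The signal is a particle]\label{lem:signal}
For $1\le j\le J$, we have $\tilde F_j(\zeta^\star)=(X^j,Y^j)$. Consequently, the
$\R^m$-component $\tilde F_j^Y$ of $\tilde F_j$ satisfies
\begin{equation}\label{eq:innovation}
|\tilde F_j^Y(z)-Y^j|+|z_\omega^j|\lesssim|z-\zeta^\star|
\qquad\text{for all }z\in\Zs.
\end{equation}
\end{lemma}

\begin{proof}
By definition, $\tilde A_0(\zeta^\star)=X^0$. If
$\tilde A_{j-1}(\zeta^\star)=X^{j-1}$, then
$\tilde F_j(\zeta^\star)=\Phi(X^{j-1},\xi^{j-1},\eta^j)=(X^j,Y^j)$. The right
side of~\eqref{T3} vanishes when $y=y^\star$ and $\omega=0$, so
\[
\tilde A_j(\zeta^\star)=T_{Y^j}^{\tilde\mu^{f,j}}(X^j,Y^j,0)=X^j.
\]
This proves the identity by induction. As the $\omega$-blocks of $\zeta^\star$
are zero, the left side of Equation~\eqref{eq:innovation} is at most
$(1+\Lip\tilde F_j)|z-\zeta^\star|$, and Lemma~\ref{lem:lip} applies.
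\end{proof}

\subsection{High-Probability Bounds for the Inputs}
We need only the following form of Bernstein's inequality. Its proof is the
standard one (see, e.g., \cite[Section~2.8]{Vershynin}).

\begin{lemma}\label{lem:bernstein}
Let $f:\Zs\to\R$ be a fixed Borel function with $|f|\le Bw$, and let $B,u>0$.
With probability at least $1-2e^{-u}$,
\[
|P_Nf-Pf|\le2BK\bigl(\sqrt{u/N}+u/N\bigr).
\]
\end{lemma}

\begin{proof}
By Equation~\eqref{eq:tail}, $U:=f(\zeta_1)/(BK)$ satisfies $\E e^{|U|}\le2$. For
$|t|\le1$, the exponential series gives $e^{tU}\le1+tU+t^2(e^{|U|}-1)$. Hence
$\E e^{tU}\le1+t\E U+t^2\le e^{t\E U+t^2}$. By independence and Markov's
inequality, for $0<t\le1$ and either sign,
\[
\P\Bigl(\pm\frac{P_Nf-Pf}{BK}>t+\frac{u}{Nt}\Bigr)
\le e^{Nt^2}e^{-Nt^2-u}=e^{-u}.
\]
Take $t=\min(1,\sqrt{u/N})$.
\end{proof}

\subsection{Proof of the Main Result}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
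Write $\|\cdot\|_N$ for the norm of $L^2(P_N)$. By
Equation~\eqref{eq:identify}, the middle term of Equation~\eqref{eq:main} is
$\varepsilon_j:=\|\hat A_j-\tilde A_j\|_N$. Matching $x_\ell^{a,j}$ with
$v_\ell^{a,j}$ shows that it bounds the Wasserstein distance. Let
$G_j:=g\circ\tilde F_j-P(g\circ\tilde F_j)$, and define
\[
M:=P_Nw,\qquad D:=\sqrt M+|\zeta^\star|,\qquad
\Delta:=\max_{1\le j\le J}
\bigl\|\Cov\bigl((G_j)_\sharp P_N\bigr)-\Cov\bigl((G_j)_\sharp P\bigr)\bigr\|.
\]
Then $M,D\ge1$, and $z\mapsto z-\zeta^\star$ has norm at most $D$ in $L^2(P_N)$.

\smallskip
\emph{Step I: a deterministic bound.} We claim that, for every realization of the
inputs,
\begin{equation}\label{eq:deterministic}
\varepsilon_j\lesssim M^{p_j}D^j\Delta,\qquad 1\le j\le J.
\end{equation}
Since $\Phi$ is Lipschitz,
$\|\hat F_j-\tilde F_j\|_N\lesssim\varepsilon_{j-1}$. By Lemma~\ref{lem:lip} and
Equation~\eqref{eq:var}, each of $\hat F_j$, $g\circ\hat F_j$, and
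$g\circ\tilde F_j$ has total variance $\lesssim M^r$ under $P_N$. Apply
Equation~\eqref{eq:cov} to the last two functions. With the definition of
$\Delta$, this gives
\begin{equation}\label{eq:covgap}
\|\Cov(g_\sharp\hat\mu_N^{f,j})-\Cov(g_\sharp\tilde\mu^{f,j})\|
\lesssim M^{r/2}\varepsilon_{j-1}+\Delta.
\end{equation}
Abbreviate $\hat T=T_{Y^j}^{\hat\mu_N^{f,j}}$ and
$\tilde T=T_{Y^j}^{\tilde\mu^{f,j}}$. Then
\begin{align*}
\varepsilon_j
&\le\|\hat T(\hat F_j,z_\omega^j)-\hat T(\tilde F_j,z_\omega^j)\|_N
+\|\hat T(\tilde F_j,z_\omega^j)-\tilde T(\tilde F_j,z_\omega^j)\|_N\\
&\lesssim M^{r\eL}\varepsilon_{j-1}
+M^{r\ea}\,D\,\bigl(M^{r/2}\varepsilon_{j-1}+\Delta\bigr).
\end{align*}
The first term is bounded by~\eqref{T1}. The second is bounded by~\eqref{T2} with
$\nu=\hat\mu_N^{f,j}$ and $\mu=\tilde\mu^{f,j}$, whose three factors are
controlled by Lemma~\ref{lem:lip}, Equation~\eqref{eq:innovation}, and
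Equation~\eqref{eq:covgap}, respectively. With
$q:=r\max(\eL,\ea+\frac12)$, we have shown that
\[
\varepsilon_j\lesssim M^qD\,\varepsilon_{j-1}+M^{r\ea}D\,\Delta.
\]
Since $\varepsilon_0=0$, $M^qD\ge1$, and $p_j=r\ea+(j-1)q$,
Equation~\eqref{eq:deterministic} follows.

\smallskip
\emph{Step II: the sizes of $M$, $D$, and $\Delta$.} Condition on $\zeta^\star$.
The $G_j$ become fixed functions, while the $\zeta_\ell$ remain i.i.d.\ with law
$P$. Since $PG_j=0$ and $\Lip G_j\lesssim1$,
\[
|G_j(z)|\lesssim\int|z-z'|\,dP(z')\lesssim\sqrt{w(z)}.
\]
Thus Lemma~\ref{lem:bernstein} applies, with $B\lesssim1$, to $w$ and to every
entry of $G_j$ and of $G_jG_j^\top$. These are $s:=1+J(b+b^2)$ functions. In
addition, $\P(w(\zeta^\star)>Ku)\le2e^{-u}$ by Equation~\eqref{eq:tail} and
Markov's inequality. Choose $u=\log(2(s+1)k)\lesssim\log k$. Averaging over
$\zeta^\star$ and taking a union bound, we find that with probability at least
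$1-1/k$, for all $j\le J$,
\[
|\zeta^\star|^2\lesssim\log k,\qquad M\lesssim1+\delta,\qquad
|P_NG_j|\lesssim\delta,\qquad\|(P_N-P)(G_jG_j^\top)\|\lesssim\delta.
\]
On this event $D\lesssim\sqrt{\log k}$, because $1+\delta\lesssim\log k$. Also
$|P_NG_j|^2\le P_N|G_j|^2\lesssim M$, so that
$|P_NG_j|^2\lesssim\min(\delta^2,1+\delta)\le2\delta$. Therefore
\[
\Delta=\max_{1\le j\le J}
\bigl\|(P_N-P)(G_jG_j^\top)-(P_NG_j)(P_NG_j)^\top\bigr\|\lesssim\delta.
\]
Inserting the bounds on $M$, $D$, and $\Delta$ into
Equation~\eqref{eq:deterministic} proves Equation~\eqref{eq:main}.

Equation~\eqref{eq:original} follows because $\delta\le3\log k/\sqrt N$. If
$N\ge\log k$, then $\delta\le2\sqrt{\log k/N}\le2$, which gives
Equation~\eqref{eq:informal}.
\end{proof}

\section{Applications to Filtering Algorithms}\label{sec:applications}

\subsection{The EnKF and the EnSMF}
Neither filter uses auxiliary noise. Their analysis maps have the respective
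forms
\[
T_{y^\star}^\mu(x,y)=x+\mathsf K(\mu)(y^\star-y),\qquad
T_{y^\star}^\mu(x,y)=S^\mu(\cdot,y^\star)^{-1}\bigl(S^\mu(x,y)\bigr),
\]
where $\mathsf K(\mu)$ is the Kalman gain and $S^\mu$ is a triangular map fitted
to $\mu$. Both visibly return $x$ when $y=y^\star$, which is the property behind
Lemma~\ref{lem:signal}.

Assumption~\ref{ass:filter} is checked in~\cite[Section~4]{JBHM} for the EnKF
with a fixed positive definite observation-noise covariance, and for a
regularized EnSMF with Lipschitz features. We do not repeat those computations.
Together with Theorem~\ref{thm:main}, they give Equation~\eqref{eq:informal} for
both filters whenever Assumption~\ref{ass:model} holds and $N\ge\log k$.

\subsection{A Filter That Attains the Bound}
In Equation~\eqref{eq:deterministic}, each of the $J$ observations costs a factor
$\sqrt{\log k}$ through $D$, and the sampling error $\Delta$ costs one more. In
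general, none of these factors can be removed.

\begin{proposition}\label{prop:sharp}
There are a model and a filter satisfying Assumptions~\ref{ass:model}
and~\ref{ass:filter} with the following property. For each $J\ge1$ there is
$c_J>0$ such that, for all sufficiently large $k$,
\[
\liminf_{N\to\infty}\P\Bigl(W_2\bigl(\hat\mu_N^{a,J},\tilde\mu_N^{a,J}\bigr)
>c_J\frac{(\log k)^{(J+1)/2}}{\sqrt N}\Bigr)>\frac1k.
\]
\end{proposition}

The example is constructed in Appendix~\ref{app:sharp}.

\appendix
\section{Auxiliary Result for Section~\ref{sec:applications}}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $n=m=1$, $a=0$, $\Psi(x)=x$, $h=0$, $X^0=0$, $\xi^j=0$, and
$\eta^j\sim\mathcal N(0,1)$. The $Y^j$ are then independent standard Gaussians.
Let $g(x,y)=(\cos(y-x),\sin y)$, let $\phi(\mu)$ be the off-diagonal entry of
$\Cov(g_\sharp\mu)$, and set
\[
T_{y^\star}^\mu(x,y)=x+\phi(\mu)(y^\star-y).
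\]
Both assumptions hold, because $|\phi|\le1$ and
$|\phi(\nu)-\phi(\mu)|\le\|\Cov(g_\sharp\nu)-\Cov(g_\sharp\mu)\|$. By symmetry,
$\phi(\delta_0\otimes\mathcal N(0,1))=0$, so all mean-field particles stay at
$0$. The Wasserstein distance at time $j$ is therefore at least $|\bar x_j|$,
where $\bar x_j$ is the mean of the interacting particles
\[
x_\ell^{a,j}=\sum_{i\le j}\phi_i\,(Y^i-\eta_\ell^i),\qquad
\phi_i:=\phi(\hat\mu_N^{f,i}).
\]

Let $\gamma_{j,N}$ be the sample covariance of $\cos\eta_\ell^j$ and
$\sin\eta_\ell^j$. By the central limit theorem, the variables
$\sqrt N\gamma_{j,N}$ converge in law, jointly with the observations, to i.i.d.\
nondegenerate centered Gaussians $\gamma_j$ independent of the observations. Put
$c:=\E\sin^2\eta^1>0$. We claim that, as $N\to\infty$,
\begin{equation}\label{eq:expansion}
\phi_j=\gamma_{j,N}+c\sum_{i<j}\phi_iY^i+o_{\P}(N^{-1/2}),
\qquad\text{and so}\qquad\phi_j=O_{\P}(N^{-1/2}).
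\end{equation}
Suppose this holds at earlier times. By definition, $\phi_j$ is the sample
covariance of $\cos(\eta_\ell^j-x_\ell^{a,j-1})$ and $\sin\eta_\ell^j$. Expand it
using $|\cos(\eta-x)-\cos\eta-x\sin\eta|\le x^2/2$. The remainder contributes at
most $\frac1N\sum_\ell|x_\ell^{a,j-1}|^2=O_{\P}(1/N)$. For $i<j$, the sample
covariance of $(Y^i-\eta_\ell^i)\sin\eta_\ell^j$ and $\sin\eta_\ell^j$ tends to
$cY^i$ by the law of large numbers. This proves Equation~\eqref{eq:expansion}.

Since $\bar x_j=\sum_{i\le j}\phi_iY^i+o_{\P}(N^{-1/2})$, it follows that
$\sqrt N\bar x_J$ converges in law to $H_J$, where
\[
H_0=0,\qquad H_j=H_{j-1}+Y^j(\gamma_j+cH_{j-1}).
\]
Let $t\ge1$. If all the $2J$ independent Gaussians $\gamma_j,Y^j$ exceed $t$,
then $H_J>c^{J-1}t^{J+1}$. This happens with probability at least $e^{-C_Jt^2}$
for some constant $C_J>0$. For large $k$ we may take $t^2=\log k/(2C_J)$, which
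makes this probability at least $k^{-1/2}>1/k$. The portmanteau theorem gives the
claim with $c_J=c^{J-1}(2C_J)^{-(J+1)/2}$.
\end{proof}

\end{document}
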